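# Ridge Without an Oracle: Ordering the Schatten Estimators under Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the variance of a linear estimator under a Schatten-$p$ bound on its bias operator gives Nuclear ($p=1$), Ridge ($p=2$) and Spectral ($p=\infty$) regression. We ask which exponent is preferable when the regularization strength must be learned from the data. In the Gaussian random-coefficient model we give a complete finite-sample answer. For $p\ne q$, every tuning rule for $p$ can be matched by a tuning rule for $q$, on every design and at all signal and noise levels at once, if and only if $p<q\le 2$. The improvement is an explicit projection, which also applies to early stopping and principal components regression. We then study search over a randomly shifted geometric grid. Ridge is on average at least as good as Nuclear for every spectrum if and only if the ratio of adjacent grid points is at most $3+2\sqrt2$.

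## 1 Introduction

Ridge regression is the posterior mean when the coefficients and the noise are isotropic Gaussian, so in that model no estimator has smaller average test error. This guarantee requires the penalty to equal the noise-to-signal ratio, which is rarely known. Once the penalty is estimated, Ridge is generally no longer a Bayes rule, and another estimator might do better by being more tolerant of tuning mistakes.

Segert (2023) supplied a natural family in which to examine this possibility. His extended Gauss-Markov theorem gives one regularization path for each Schatten norm. He observed that the error curve of the Nuclear estimator is almost as deep as that of Ridge and considerably flatter, and that Nuclear can win when both are cross-validated. This leaves open whether the advantage belongs to the Nuclear estimator or to the tuning procedure. *Is there a way of tuning Nuclear regression that no way of tuning Ridge can match? More generally, which Schatten exponents can be discarded without loss?*

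We show that every exponent below 2 can be discarded, and no other can. Take a Nuclear fit, tuned in any manner, and replace it by the closest Ridge fit. This step uses neither the signal strength nor the noise level. It lowers the expected test error by at least the expected squared distance moved, and the new fit wins with probability above one half. The same operation orders the whole interval $1\le p\le2$. In contrast, each exponent $p>2$ has a tuning rule that Ridge cannot match, on every design with two distinct eigenvalues.

Next, we turn to flatness. We prove that the Nuclear minimum is at least as flat as the Ridge minimum on every design. On a logarithmic scale, however, Ridge has the wider basin at every height for Marchenko-Pastur and power law spectra. For general spectra we find exactly how coarse a grid must be before Nuclear can come out ahead. We end with related work and a discussion. Proofs are in the appendix.

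## 2 Theory

### 2.1 Setup and Ordering Theorem for Schatten norms

Let $X$ be a fixed $N\times d$ matrix such that $G=X^TX$ has eigenvalues $0<x_1\le\dots\le x_d$. We observe
$$Y=X\beta_0+\epsilon,\qquad \beta_0\sim N(0,\beta^2I_d),\qquad \epsilon\sim N(0,\sigma^2I_N),$$
where $\beta_0$ and $\epsilon$ are independent, and $\beta\ge0$ and $\sigma>0$ are unknown. The test error is
$$MSE(\hat\beta)=|\hat\beta-\beta_0|_\Sigma^2,\qquad |v|^2_\Sigma=v^T\Sigma v.$$
Here $\Sigma$ is a known positive definite matrix commuting with $G$. The main examples are $\Sigma=I$ (isotropic test points) and $\Sigma=G$ (in-sample prediction). We call $(X,\Sigma)$ a *design*. Random designs are covered by conditioning on $X$.

We work in a common orthonormal eigenbasis, where $\Sigma=\mathrm{diag}(w_i)$ and the least squares estimate is $b=(b_i)$. The *fit with factors* $h\in[0,1]^d$ is the vector $(h_ib_i)_i$.

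The $p$-bias constrained estimator is $LY$, where $L$ minimizes $Tr(LL^T)$ subject to $\|LX-I\|_p\le C$. Segert's theorem reduces this problem to minimizing $\sum_ih_i^2/x_i$ subject to $|\mathbf 1-h|_p\le C$. For finite $p$, the Lagrange conditions give $h_i=\varphi_p(x_i/\alpha)$, where
$$\varphi_1(u)=\min(u,1),\qquad \varphi_p(u)=u\,(1-\varphi_p(u))^{p-1}\quad(1<p<\infty).\tag{1}$$
For $p=\infty$ the factors are $1/(1+\alpha)$. We write $\hat\beta_p(\alpha)$ for the resulting fit and call $\{\hat\beta_p(\alpha):0\le\alpha\le\infty\}$ the *$p$-path*. It runs from $b$ to $0$. The posterior mean of $\beta_0$ is $\hat\beta_2(\sigma^2/\beta^2)$.

**Definition 1.** A *tuning rule* is a measurable $[0,\infty]$-valued function of the data and of independent auxiliary randomness, such as cross-validation folds. We say that $q$ *dominates* $p$ on a design if, for every tuning rule $\hat\alpha$, there is a tuning rule $\tilde\alpha$ such that
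$$\mathbb E\,MSE(\hat\beta_q(\tilde\alpha))\le\mathbb E\,MSE(\hat\beta_p(\hat\alpha))\quad\text{for all }\beta,\sigma.$$

A single rule $\tilde\alpha$ has to serve for all $\beta$ and $\sigma$, so the oracle optimality of Ridge does not imply that 2 dominates anything. Our main result is the following.

**Theorem 2 (Ordering).** *Let $p,q\in[1,\infty]$ be distinct. Then $q$ dominates $p$ on every design if and only if $p<q\le2$. Moreover, if $p\ge2$ or $q<p$, then domination fails on every design with $x_1<x_d$.*

If $x_1=x_d$, all the paths coincide.

#### 2.1.1 The improved rule

The positive half of Theorem 2 holds for a larger class of estimators.

**Definition 3.** Let $1<q\le2$. A fit with factors $h$ is *$q$-steep* if
$$a_i=x_i(1-h_i)^{q-1}/h_i\in[0,\infty]$$
is nonincreasing in $i$.

By (1), $a_i$ is the value of $\alpha$ at which the $q$-path would apply the factor $h_i$ in direction $i$. For example, a fit is 2-steep if it acts like Ridge with a penalty that is lighter on larger eigenvalues.

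**Theorem 4 (Projection).** *Let $1<q\le 2$, and let $\hat\beta$ be a $q$-steep fit whose factors may depend arbitrarily on the data and auxiliary randomness. Let $\tilde\beta$ be the closest point to $\hat\beta$ on the $q$-path in the norm $|\cdot|_\Sigma$, with ties broken by the smallest $\alpha$. Almost surely, for every $c\in(0,\infty]$,*
$$|\hat\beta-\hat\beta_2(c)|_\Sigma^2\ \ge\ |\hat\beta-\tilde\beta|_\Sigma^2+|\tilde\beta-\hat\beta_2(c)|_\Sigma^2.\tag{2}$$
*Consequently, for all $\beta$ and $\sigma$,*
$$\mathbb E\,MSE(\tilde\beta)\le\mathbb E\,MSE(\hat\beta)-\mathbb E|\hat\beta-\tilde\beta|^2_\Sigma.\tag{3}$$
*Furthermore, conditionally on the data and auxiliary randomness, $MSE(\tilde\beta)<MSE(\hat\beta)$ has probability greater than $1/2$ whenever $\tilde\beta\ne\hat\beta$.*

Inequality (2) is familiar for projections onto a convex set containing the target. Here we project onto a curve, which for $q<2$ does not even contain the target. For $q=2$ and $\hat\beta\notin\{0,b\}$, the new penalty is the unique positive root of
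$$\sum_iw_ib_i^2\Big(h_i-\frac{x_i}{x_i+\alpha}\Big)\frac{x_i}{(x_i+\alpha)^2}=0,\tag{4}$$
so it can be computed by bisection.

**Corollary 5.** *Theorem 4 applies to:*

1. *$\hat\beta_p(\hat\alpha)$ with any tuning rule, for $1\le p<q\le2$;*
2. *principal components regression with any rule for the number of leading components, for $1<q\le2$;*
3. *gradient descent on $|Y-Xv|^2/2$ from $v=0$, with step size at most $1/x_d$ and any stopping rule, for $3/2\le q\le2$.*

*In the first case, if $x_1<x_d$, the improvement is strict unless $\hat\beta\in\{0,b\}$ almost surely.*

See A.1 for the proofs.

#### 2.1.2 Why exponents above 2 survive

Suppose that a weak signal is present with probability $\pi$ and absent otherwise. The posterior mean is then an average of a Ridge fit and zero. In A.2 we show that, to second order in the signal variance, this average lies on the path with
$$p=1+1/\pi.$$
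Doubt about the signal thus moves the best exponent upward from 2, toward Spectral regression. The Spectral estimator itself is favored when the signal is very strong and very rare.

### 2.2 Flat Minima and Grid Search

Theorem 4 may select any $\alpha$, so flatness could still help when $\alpha$ is confined to a grid. Let $\beta,\sigma>0$. For deterministic $\alpha$ and finite $p$, the average test error is
$$Err_p(\alpha)=\int\Big[\beta^2\big(1-\varphi_p(x/\alpha)\big)^2+\frac{\sigma^2}{x}\varphi_p(x/\alpha)^2\Big]\,w(dx),$$
where $w=\sum_iw_i\delta_{x_i}$. We now allow $w$ to be any nonzero finite measure on $(0,\infty)$. This includes the two thermodynamic limits in Segert (2023). In the spherical Gaussian ensemble, $w$ is a multiple of the Marchenko-Pastur law. In the diagonal ensemble with power law spectrum, its density is a multiple of a power of $x$ on $(0,1]$.

#### 2.2.1 Curvature and width

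The flatness that Segert observed numerically is a general fact.

**Proposition 6.** *On every design, $Err_1$ is twice differentiable at each global minimizer $\alpha_*$, and*
$$Err_1''(\alpha_*)\le Err_2''(\sigma^2/\beta^2).$$

Curvature depends on the parametrization, however, and grids are usually geometric. For $Q>1$, define
$$Z_p(Q)=\inf_{j\in\mathbb Z}Err_p(Q^{j+U}),\qquad U\sim Unif(0,1).$$
The random shift represents ignorance of where the optimum falls between grid points. As in Segert's rule of thumb (his Appendix A.3), we isolate the effect of resolution by treating the error at each grid point as known.

**Theorem 7.** *Suppose that $w(dx)=W(x)\,dx/x$, where $t\mapsto W(e^t)$ is log-concave, and let $1\le p\le2$. For every level $\ell$, the set $\{\log\alpha:Err_2(\alpha)<\ell\}$ is an interval whose length is at least the diameter of $\{\log\alpha:Err_p(\alpha)<\ell\}$. Consequently, for all $Q>1$ and all $\ell$,*
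$$\mathbb P(Z_2(Q)<\ell)\ge\mathbb P(Z_p(Q)<\ell).$$

Both ensembles satisfy the hypothesis. This is immediate for power laws. For the Marchenko-Pastur law with edges $\lambda_\pm$ we have $W(x)\propto\sqrt{(\lambda_+-x)(x-\lambda_-)}$, and both $\log(\lambda_+-e^t)$ and $\log(e^t-\lambda_-)$ are concave.

#### 2.2.2 The critical grid ratio

Without log-concavity Nuclear can win, but only on a sufficiently coarse grid.

**Theorem 8.** *If $1<Q\le3+2\sqrt2$, then $\mathbb EZ_2(Q)\le\mathbb EZ_1(Q)$ for all $w,\beta,\sigma$. If $Q>3+2\sqrt2$, there is a design with $\Sigma=I$ and two distinct eigenvalues on which $\mathbb EZ_1(Q)<\mathbb EZ_2(Q)$ at $\beta=\sigma=1$.*

Since $3+2\sqrt2\approx5.83$, two grid points per decade always suffice for Ridge, and one does not. See A.3–A.5 for the proofs.

## 3 Related Work

The closest work is Segert (2023), from which we take the estimators, the comparison of depth with flatness, and the two criteria of average error and win probability. Frobenius and spectral constraints on the bias gradient were studied earlier by Eldar (2004). The Nuclear filter also appears as "ridge PCR" in Kim et al. (2026), who credit it to Carrasco et al. (2007).

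The Bayesian reading of Ridge is classical (Lindley & Smith, 1972). Lecoiu et al. (2026) show that oracle-tuned Ridge is asymptotically the best spectral estimator for isotropic features, and Dicker (2016) shows that an adaptive Ridge estimator attains the oracle risk asymptotically. Finite-sample bounds for tuning ordered smoothers (Kneip, 1994; Bellec & Yang, 2019) compare a particular rule with an oracle, up to a remainder. Theorem 4 compares with an arbitrary tuning rule for a competing estimator, in any dimension, and has no remainder.

Another line of work compares estimators at a fixed $\beta_0$, up to constant factors. There the steeper filters are favored. Principal components regression and gradient flow are never much worse than Ridge (Dhillon et al., 2013; Ali et al., 2019), and oracle-tuned principal components regression dominates every monotone filter in this sense (Kim et al., 2026). Our ordering runs in the opposite direction. The two are compatible because we average over $\beta_0$ and allow no constant factor.

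Richards et al. (2021) compare finite grids of Ridge and gradient descent estimators in the random-coefficient model. They find the order of the excess risk ratio for power law spectra, and exact minimax classes for orthogonal designs. Their two grids are spaced differently, and gradient descent can win. Theorems 7 and 8 use a common spacing, which permits exact comparisons for non-orthogonal designs.

Finally, our proofs of Theorems 4 and 7 use single-crossing arguments of the kind behind the complete class theorem of Karlin & Rubin (1956). We are not aware of an earlier version of inequality (2).

## 4 Discussion

We have determined which Schatten exponents dominate which others when no oracle is available. The results bear directly on Segert's simulations. With uncorrelated Gaussian predictors, his data follow our model exactly. Hence the Ridge projection of his cross-validated Nuclear fit improves on that fit under both of his criteria, measured in population test error. His nine-point grid has $Q\approx17.8$, while his grids with fifteen or more points have $Q\le5.2$. These lie on opposite sides of the threshold in Theorem 8, which is consistent with his finding that Ridge benefits from a finer grid. For the spectra of his two ensembles, Theorem 7 shows that resolution alone gives Nuclear no advantage once the position of the grid is averaged out.

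We do not claim that cross-validated Ridge always beats cross-validated Nuclear, since the dominating rule is the one in (4). Our results also concern an isotropic Gaussian $\beta_0$ and a test covariance commuting with $G$. It would be interesting to know what replaces the ordering without these assumptions.

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.
- M. Carrasco, J.-P. Florens and E. Renault. Linear inverse problems in structural econometrics: estimation based on spectral decomposition and regularization. *Handbook of Econometrics*, 2007.
- P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.
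- L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.
- Y. C. Eldar. Minimum variance in biased estimation: bounds and asymptotically optimal estimators. *IEEE Trans. Signal Processing*, 2004.
- S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.*, 1956.
- J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
- A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 1994.
- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- D. V. Lindley and A. F. M. Smith. Bayes estimates for the linear model. *JRSS B*, 1972.
- D. Richards, E. Dobriban and P. Rebeschini. Comparing classes of estimators: when does gradient descent beat ridge regression in linear models? arXiv:2108.11872, 2021.
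- S. Segert. Flat minima in linear estimation and an extended Gauss Markov theorem. arXiv:2311.11093, 2023.

## A Appendix

### A.1 Proof of Theorem 4 and Corollary 5

The plan is to express the displacement from $\tilde\beta$ to any Ridge fit as the tangent of the $q$-path times a monotone function of the eigenvalue. The residual $\hat\beta-\tilde\beta$ is orthogonal to the tangent, and its factors change sign at most once. Together these facts determine the sign of the cross term in (2).

**Lemma 9.** *Fix $1<q\le2$, $\alpha\in(0,\infty)$ and $c\in(0,\infty]$. Let $v(x)=-\alpha\,\partial_\alpha\varphi_q(x/\alpha)$. Then $v>0$, and*
$$k(x)=\frac1{v(x)}\Big(\frac{x}{x+c}-\varphi_q(x/\alpha)\Big)$$
*is nonincreasing in $x$.*

*Proof.* Put $\gamma=q-1\in(0,1]$ and $y=1-\varphi_q(x/\alpha)\in(0,1)$, which decreases with $x$. By (1), $x=\alpha(1-y)y^{-\gamma}$. Logarithmic differentiation at fixed $x$ gives
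$$v=\frac{y(1-y)}{\gamma+(1-\gamma)y}>0.$$
For finite $c$, let $z=(c/\alpha)y^\gamma$ and $D=1-y+z$. Then $x/(x+c)=(1-y)/D$, so
$$k=\Big(\frac\gamma y+1-\gamma\Big)\Big(\frac1D-1\Big).$$
Using $dD/dy=-1+\gamma z/y$, we obtain
$$\begin{aligned}y^2D^2\,\frac{dk}{dy}&=-\gamma D(1-D)+\big(\gamma+(1-\gamma)y\big)(y-\gamma z)\\&=\gamma(y-z)^2+(1-\gamma)\big(y^2+\gamma z(1-y)\big)\ \ge\ 0.\end{aligned}$$
The case $c=\infty$ follows by taking a limit. ∎

*Proof of Theorem 4.* Almost surely all $b_i\ne0$. If $h=\mathbf 0$ or $h=\mathbf 1$, then $\tilde\beta=\hat\beta$ and (2) is trivial. Otherwise consider
$$F(\alpha)=\sum_iw_ib_i^2\big(h_i-\varphi_q(x_i/\alpha)\big)^2.$$
As $\alpha\to\infty$ we have $\varphi_q(x_i/\alpha)\sim x_i/\alpha$. Since some $h_i>0$, it follows that $F(\alpha)<F(\infty)$ for large $\alpha$. As $\alpha\to0$ we have $1-\varphi_q(x_i/\alpha)\sim(\alpha/x_i)^{1/(q-1)}$. Since some $h_i<1$, it follows that $F(\alpha)<F(0)$ for small $\alpha$.

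Thus the minimizer $\alpha$ is interior. With $\delta_i=h_i-\varphi_q(x_i/\alpha)$, stationarity reads
$$\sum_iw_ib_i^2\,\delta_i\,v(x_i)=0.\tag{5}$$

Since $h_i=\varphi_q(x_i/a_i)$, the sign of $\delta_i$ is that of $\alpha-a_i$. By steepness there is an index $j$ such that $\delta_i\le0$ for $i<j$ and $\delta_i\ge0$ for $i>j$. Lemma 9 then gives $\delta_i(k(x_i)-k(x_j))\le0$ for every $i$. Subtracting $k(x_j)$ times (5),
$$\langle\hat\beta-\tilde\beta,\ \hat\beta_2(c)-\tilde\beta\rangle_\Sigma=\sum_iw_ib_i^2\,\delta_i\,v(x_i)\big(k(x_i)-k(x_j)\big)\le0.$$
Expanding the square proves (2).

Now condition on the data and auxiliary randomness. Then $\beta_0$ is Gaussian with mean $\hat\beta_2(c)$, where $c=\sigma^2/\beta^2$. The difference $MSE(\hat\beta)-MSE(\tilde\beta)$ is affine in $\beta_0$. It is therefore a possibly degenerate Gaussian, with mean
$$|\hat\beta-\hat\beta_2(c)|_\Sigma^2-|\tilde\beta-\hat\beta_2(c)|_\Sigma^2\ \ge\ |\hat\beta-\tilde\beta|_\Sigma^2.$$
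This proves (3) and the claim about win probability. ∎

For $q=2$, equation (5) is (4), and the proof of (2) used only stationarity. If $\alpha$ and $\alpha'$ are two roots, apply (2) to each with $c$ equal to the other and add. This gives $\hat\beta_2(\alpha)=\hat\beta_2(\alpha')$, so the root is unique.

*Proof of Corollary 5.* We check steepness, which is trivial for the fits $0$ and $b$.

1. Equation (1) gives $a_i=\hat\alpha(1-h_i)^{q-p}$, also for $p=1$. This is nonincreasing. If $x_1<x_d$ and $0<h_1<1$, then $h_1<h_d$. Hence $a_1>a_d$, and the fit is not on the $q$-path.
2. Here $a_i=\infty$ on the discarded directions and $a_i=0$ on the retained ones.
3. After $t\ge1$ steps of size $\eta$, we have $h_i=1-y_i^t$ with $y_i=1-\eta x_i\in[0,1)$. Thus $a_i=\eta^{-1}y_i^{t(q-1)}/\sum_{j=0}^{t-1}y_i^j$. For $0<y<1$,
$$\frac{d\log a}{d\log y}=t(q-1)-\frac{\sum_jjy^j}{\sum_jy^j}\ge\frac t2-\frac{t-1}2>0.$$
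So $a_i$ decreases as $x_i$ increases. ∎

### A.2 Proof of Theorem 2

Corollary 5 gives domination when $p<q\le2$. For the converse, fix $\sigma=1$. Let $\beta^2=\tau$ with probability $\pi$, and $\beta^2=0$ otherwise. We may write $b_i=(\beta^2+1/x_i)^{1/2}\xi_i$, where $\xi$ is standard Gaussian and independent of $\beta$.

Let $P$ be the posterior probability that $\beta^2=\tau$. If $\pi=1$ then $P=1$. Otherwise,
$$\log\frac P{1-P}=\log\frac\pi{1-\pi}-\frac12\sum_i\log(1+\tau x_i)+\sum_i\frac{\tau x_i^2b_i^2}{2(1+\tau x_i)}.\tag{6}$$
The posterior mean $\bar\beta$ of $\beta_0$ has factors $m_i=P\tau x_i/(1+\tau x_i)$. Under this prior, every estimator satisfies
$$\mathbb E\,MSE(\hat\beta)=\mathbb E\,MSE(\bar\beta)+\mathbb E|\hat\beta-\bar\beta|_\Sigma^2.$$
Define
$$R_q=\mathbb E\min_\alpha|\hat\beta_q(\alpha)-\bar\beta|_\Sigma^2.$$
If $R_p<R_q$, the rule attaining $R_p$ has smaller prior-averaged error than every rule for $q$, so $q$ does not dominate $p$. We arrange this in three cases. The first two use an arbitrary design with $x_1<x_d$. The letter $\kappa$ denotes positive constants.

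**Case 1: $2\le p<\infty$, or $q<p\le2$.**

Fix $\pi$ and let $\tau\to0$. By (6), $P\to\pi$ almost surely. For any finite exponent $q$, (1) gives $\varphi_q(u)=u-(q-1)u^2+O(u^3)$. Hence, if $1/\alpha=P\tau+t\tau^2$ with $t$ bounded,
$$\varphi_q(x_i/\alpha)-m_i=\tau^2\big[tx_i+P(1-(q-1)P)\,x_i^2\big]+O(\tau^3),$$
uniformly in $P$.

Taking $t=0$ bounds the squared distance from $\bar\beta$ to the path by $\kappa\tau^4|\xi|^2$. For fixed $\xi$ with nonzero entries, the closest point therefore has $\varphi_q(x_1/\alpha)-m_1=O(\tau^2)$, so its value of $t$ stays bounded. We can thus minimize the expansion over $t$. Dominated convergence gives
$$\tau^{-4}R_q\to\pi^2\big(1-(q-1)\pi\big)^2\,V,\qquad V=\mathbb E\min_t\sum_iw_ix_i\xi_i^2(x_i-t)^2.$$
Here $V>0$ because $x_1<x_d$.

For $q=\infty$, all factors on the path are equal, whereas $m_d-m_1\sim\pi\tau(x_d-x_1)$. By Fatou's lemma, $\tau^{-4}R_\infty\to\infty$.

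If $p\ge2$, choose $\pi=1/(p-1)$. The limit vanishes for the exponent $p$ and for no other. If $q<p\le2$, choose $\pi=1$ and use $(2-p)^2<(2-q)^2$. Either way, $R_p<R_q$ for small $\tau$.

**Case 2: $p=\infty$.**

Let $\tau\to\infty$, and choose $\pi$ so that the first two terms on the right of (6) sum to $-\tau/2$. The fit $Pb$ lies on the Spectral path, and $|P-m_i|\le P/(\tau x_1)$. Since $P^2\le P$,
$$R_\infty\le\frac{\mathbb E[P|b|_\Sigma^2]}{(\tau x_1)^2}=\frac{\pi\,\mathbb E[\,|b|^2_\Sigma\mid\beta^2=\tau]}{(\tau x_1)^2}=O(\pi/\tau).$$

On the event $\beta^2=\tau$, the right side of (6) equals $\frac\tau2(\sum_ix_i\xi_i^2-1)$. So $P\in[1/2,2/3]$ if, in addition, $\xi$ lies in the shell
$$S=\Big\{1\le\sum_ix_i\xi_i^2\le1+1/\tau\Big\}.$$
For finite $q$, the compact curve of factors of the $q$-path is disjoint from the segment $\{t\mathbf 1:1/2\le t\le2/3\}$. Indeed, on that curve $0<h_1<1$ implies $h_1<h_d$. On the event under consideration, $m$ is within $O(1/\tau)$ of the segment. For large $\tau$ it therefore stays a fixed distance from the curve. Using $b_i^2\ge\tau\xi_i^2$,
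$$R_q\ge\kappa\,\pi\tau\,\mathbb E\big[\mathbf 1_S\min_i\xi_i^2\big].$$
In polar coordinates for $(\sqrt{x_i}\,\xi_i)_i$, the shell has thickness of order $1/\tau$, and the angular integral is bounded below. Hence $R_q/\pi$ is bounded away from zero, and $R_\infty<R_q$ for large $\tau$.

**Case 3: $p<2<q$.**

Take $G=\mathrm{diag}(1,K)$, $\Sigma=I$ and $\pi=\tau=1$, and let $K\to\infty$. Then $m=(1/2,\,1-1/(K+1))$, and both $b_i$ have variance in $[1,2]$.

Choose $\alpha$ with $\varphi_p(1/\alpha)=1/2$. By (1), $1-\varphi_p(K/\alpha)=O(1/K)$, so $R_p=O(K^{-2})$.

On the $q$-path, either $h_1\ge3/4$, or $\alpha$ exceeds a fixed positive constant. In the latter case $1-h_2\ge\kappa K^{-1/(q-1)}$, where the exponent is $0$ if $q=\infty$. Since $q>2$, in both cases some factor differs from that of $\bar\beta$ by at least a constant times $K^{-1/(q-1)}$. As $\mathbb E\min_ib_i^2$ is bounded below, $R_q\ge\kappa K^{-2/(q-1)}>R_p$ for large $K$. ∎

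### A.3 Proof of Proposition 6

Dividing $x$ and $\alpha$ by $\sigma^2/\beta^2$, and the errors by $\beta^2$, preserves all hypotheses and conclusions of Section 2.2. So from now on $\beta=\sigma=1$. Completing the square gives
$$Err_p(\alpha)=\int\big(1+e_p(x,\alpha)\big)\frac{w(dx)}{1+x},\tag{7}$$
where
$$e_1(x,\alpha)=x\Big(\frac{1+x}{\max(x,\alpha)}-1\Big)^2,\qquad e_2(x,\alpha)=\frac{x(\alpha-1)^2}{(x+\alpha)^2}.$$
In particular, $Err_2$ strictly decreases on $(0,1]$ and strictly increases on $[1,\infty)$. Also $Err_2''(1)=2\int x(1+x)^{-3}w(dx)$.

Away from the eigenvalues,
$$Err_1'(\alpha)=2\alpha^{-3}\sum_{x_i<\alpha}w_ix_i(\alpha-1-x_i).$$
This derivative vanishes below $x_1$, is negative just above $x_1$, and is positive for large $\alpha$. It jumps downward at each eigenvalue. So $\alpha_*$ lies in $(x_1,\infty)$ and is not an eigenvalue.

Stationarity says that $\alpha_*$ is the mean of $1+x_i$ under the weights $w_ix_i\mathbf 1_{x_i<\alpha_*}$. By Jensen's inequality,
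$$Err_1''(\alpha_*)=2\alpha_*^{-3}\sum_{x_i<\alpha_*}w_ix_i\le2\sum_{x_i<\alpha_*}\frac{w_ix_i}{(1+x_i)^3}\le Err_2''(1).\qquad∎$$

### A.4 Proof of Theorem 7

Fix $0<\alpha_1<\alpha_2<\infty$. By the intermediate value theorem there is $k\in(1/\alpha_2,1/\alpha_1)$ with $Err_2(k\alpha_1)=Err_2(k\alpha_2)$. We claim that this common value is at most $\max(Err_p(\alpha_1),Err_p(\alpha_2))$.

For $\theta\in[0,1]$, set
$$A(u)=\theta W(\alpha_1u)+(1-\theta)W(\alpha_2u),\qquad B(u)=\frac\theta{\alpha_1}W(\alpha_1u)+\frac{1-\theta}{\alpha_2}W(\alpha_2u),$$
$$T(\psi)=\int_0^\infty\Big[A(u)(1-\psi(u))^2+\frac{B(u)}u\psi(u)^2\Big]\frac{du}u.$$
A change of variables shows that
$$T(\varphi_p)=\theta Err_p(\alpha_1)+(1-\theta)Err_p(\alpha_2).$$
Likewise, for $\psi_k(u)=u/(u+k)$, the number $T(\psi_k)$ is the common Ridge value. It suffices to find $\theta$ with $T(\psi_k)\le T(\varphi_p)$.

Where $A=0$ the integrand vanishes. Elsewhere it is a convex quadratic in $\psi(u)$, minimized at $u/(u+B/A)$. By (1), $\varphi_p(u)=u/(u+g(u))$, where $g=(1-\varphi_p)^{2-p}$ is nonincreasing. Choose $u_0\in[0,\infty]$ such that $g\ge k$ below $u_0$ and $g\le k$ above $u_0$. We have
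$$B-kA=\theta\Big(\frac1{\alpha_1}-k\Big)W(\alpha_1u)-(1-\theta)\Big(k-\frac1{\alpha_2}\Big)W(\alpha_2u).$$

By log-concavity, the ratio $W(\alpha_1u)/W(\alpha_2u)\in[0,\infty]$ is nondecreasing on the set where it is not $0/0$. Let $\rho\in[0,\infty]$ separate its values below $u_0$ from its values above $u_0$. Choose $\theta\in[0,1]$ so that
$$\frac{(1-\theta)(k-1/\alpha_2)}{\theta\,(1/\alpha_1-k)}=\rho.$$
Wherever $A>0$, we then have $B/A\le k\le g$ below $u_0$, and $g\le k\le B/A$ above $u_0$. Thus $\psi_k(u)$ lies between $\varphi_p(u)$ and the pointwise minimizer, which proves the claim.

Consequently, if $Err_p<\ell$ at both $\alpha_1$ and $\alpha_2$, then $Err_2<\ell$ throughout $[k\alpha_1,k\alpha_2]$, by unimodality. This proves the statement about widths. Finally, a uniformly shifted lattice of spacing $\log Q$ meets a set of diameter $\Delta$ with probability at most $\min(1,\Delta/\log Q)$, with equality for an interval. ∎

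### A.5 Proof of Theorem 8

Put $\Lambda=\log Q$ and $s=(Q-1)/(Q+1)$. Then $Q\le3+2\sqrt2$ is equivalent to $s\le1/\sqrt2$.

Almost surely the grid has exactly one point $\alpha_I$ in $I=[\frac1{1+s},\frac1{1-s}]$. This point has law $d\alpha/(\Lambda\alpha)$, and it is the unique grid point minimizing $|1-1/\alpha|$. The threshold comes from the identity
$$\int_I(\alpha-1)^2\frac{d\alpha}\alpha-\Lambda=\int_I(\alpha-2)\,d\alpha=|I|\Big(\frac1{1-s^2}-2\Big).\tag{8}$$

**Fine grids ($s\le1/\sqrt2$).**

We let Ridge use $\alpha_I$, and allow Nuclear a different grid point for each $x$. By (7), it suffices to show that for every $x>0$,
$$\mathbb E\inf_je_1(x,Q^{j+U})\ge\mathbb E\,e_2(x,\alpha_I).$$

Let $r=1/x$. In terms of $v=(1+x)/\alpha$,
$$xe_1=r^{-2}\big(\min(v,1+r)-1\big)^2\ge\min\big((v-1)^2/r^2,\,1\big).$$
The values of $v$ also form a uniformly shifted geometric grid, and the right side is smallest at its point in $[1-s,1+s]$. In terms of $v=1/\alpha$, we have $xe_2=(v-1)^2/(v+r)^2$. So it is enough to prove
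$$J(s):=\int_{1-s}^{1+s}f(v)\frac{dv}v\ge0,\qquad f(v)=\min\Big(\frac{(v-1)^2}{r^2},1\Big)-\frac{(v-1)^2}{(v+r)^2}.$$

We have $f(v)\ge0$ whenever $v\ge(1-r)/2$. This settles the case $r\ge1/2$, since $1-s>1/4$. It also settles the case $s\le r$.

Assume then that $r<1/2$ and $s\ge r$. Both $f(1\pm s)=1-s^2/(1+r\pm s)^2$ decrease with $s$, and $f(1+s)>0$. Therefore
$$(1-s)J'(s)=f(1-s)+\frac{1-s}{1+s}f(1+s)$$
is decreasing, and the minimum of $J$ on $[r,1/\sqrt2]$ is at an endpoint.

It remains to treat $s=1/\sqrt2$, where $I=[2-\sqrt2,2+\sqrt2]$ and (8) vanishes. In this case
$$J=H(r)-\int_{1-r}^{1+r}\Big(1-\frac{(v-1)^2}{r^2}\Big)\frac{dv}v,\qquad H(r)=\int_I(\alpha-1)^2\Big(1-\frac1{(1+r\alpha)^2}\Big)\frac{d\alpha}\alpha.$$
The subtracted integral equals
$$\int_0^r\Big(1-\frac{t^2}{r^2}\Big)\frac{2\,dt}{1-t^2}\le\frac{4r}{3(1-r^2)}\le\frac{16r}9.$$
The function $H$ is concave with $H(0)=0$. From
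$$\frac{4(\alpha-1)^2}{\alpha(\alpha+2)^2}=\frac1\alpha+\frac3{\alpha+2}-\frac{18}{(\alpha+2)^2}$$
we obtain
$$H(1/2)=\frac{18\sqrt2}7-3\log\frac{4+\sqrt2}{4-\sqrt2}>3.6-2.3>1.$$
Hence $H(r)\ge2rH(1/2)>2r>16r/9$, and $J>0$.

**Coarse grids ($s>1/\sqrt2$).**

Define $w$ by $w(dx)/(1+x)=K\delta_{1/K}+\eta K\delta_K$, and subtract the common constant $K(1+\eta)$ from both error curves. As $K\to\infty$, they converge uniformly on $[1/Q,Q]\supset I$ to
$$\text{Nuclear: }\ (1-1/\alpha)^2+\eta,\qquad\quad\text{Ridge: }\ (1-1/\alpha)^2+\eta(\alpha-1)^2.$$
By unimodality, the best Ridge grid point lies in $[1/Q,Q]$. Letting Nuclear use $\alpha_I$, we get
$$\limsup_{K\to\infty}(\mathbb EZ_1-\mathbb EZ_2)\le\eta-\mathbb E\min_\alpha\Big[(1-1/\alpha)^2-(1-1/\alpha_I)^2+\eta(\alpha-1)^2\Big],$$
where the minimum is over grid points in $[1/Q,Q]$.

This minimum lies between $0$ and $\eta(\alpha_I-1)^2$. For almost every shift, it equals the latter once $\eta$ is small enough. By dominated convergence, the right side is
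$$\eta\big(1-\mathbb E(\alpha_I-1)^2\big)+o(\eta)\qquad(\eta\to0),$$
which is negative for small $\eta$ by (8).

Fix such a rational $\eta$, and then a large integer $K$. A multiple of $w$ has integer masses. Using them as the multiplicities of the eigenvalues $1/K$ and $K$ gives the required design with $\Sigma=I$. ∎
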